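# A Short Proof of the Oracle Property of Penalized Principal Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized principal logistic regression (PLR) estimates a sparse basis of the central subspace by minimizing a nonconvex criterion with a max-SCAD penalty. We give a short, self-contained proof of its oracle property. One derivative calculation shows that the criterion increases strictly along every ray from the oracle estimator, which is therefore its only local minimizer. The penalized estimator needs no asymptotic analysis of its own. We also show that the asymptotic variance in the original theorem applies when the predictor mean and covariance are known and can fail when they are estimated. We obtain the correct variance in both cases.

*Keywords:* max-SCAD penalty, oracle property, principal logistic regression, sparse sufficient dimension reduction

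## 1. Introduction

Sufficient dimension reduction (SDR) summarizes the regression of a response $Y$ on a predictor $\mathbf X\in\mathbb R^p$ by the central subspace $\mathcal S_{Y|\mathbf X}$, the smallest space $\mathrm{span}(\mathbf B)$ for which $Y\perp\mathbf X\mid\mathbf B^\top\mathbf X$. Sparse SDR also asks which rows of $\mathbf B$ vanish. Building on the principal support vector machine [1], Shin and Artemiou [2] proposed to dichotomize $Y$ at several cutoffs, fit a ridge-type logistic regression at each, and couple the fits by a max-SCAD penalty. Their main result, Theorem 4 of [2], is the oracle property of this estimator.

The proof in [2] follows Fan and Li [3]. It constructs a $\sqrt n$-consistent local minimizer, shows by a second expansion that its irrelevant rows vanish, and then appeals to the unpenalized theory.

A shorter route starts from the oracle estimator, the unpenalized fit on the relevant predictors. Kim, Choi and Oh [4] and Kwon and Kim [5] showed that it is asymptotically a local optimum of SCAD criteria and, under a curvature condition, a global one. Kim and Kwon [6], the work closest to ours, gave conditions under which it is the only local minimizer. Loh and Wainwright [7] proved uniqueness by a primal–dual witness construction when the curvature of the loss exceeds the concavity of the penalty. Recent fixed-dimensional least squares arguments establish local optimality by one expansion [8], or global optimality after first localizing the minimizer [9]. These results concern penalties that are sums over single coordinates, which the max-SCAD penalty is not.

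We take from [4, 5, 6] the idea of comparing with the oracle estimator, one coordinate at a time, under a small-gradient and a large-signal condition. In this article the comparison is made on the derivative along a ray. The quadratic term of PLR supplies curvature in the slopes everywhere, so a single inequality gives existence, sparsity, global optimality and uniqueness. There is no localization of the penalized estimator, no subgradient calculus, and no case analysis of ties in the maximum. The only probabilistic step concerns the unpenalized fit, which any proof of asymptotic normality must treat. No result from the papers above is assumed.

Section 2 describes PLR and the oracle estimator. Section 3 states the oracle property, gives the deterministic lemma behind it, and explains the correction to the variance. Section 4 is a brief discussion. The proofs are in the Appendix.

## 2. Principal Logistic Regression for SDR

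### 2.1. Principal Logistic Regression

Fix $p$, a cost $C>0$ and cutoffs $r_1<\dots<r_h$. Let $\tilde Y_k=1$ if $Y>r_k$ and $\tilde Y_k=-1$ otherwise. After a translation, $E\mathbf X=\mathbf 0$. Write $\boldsymbol\Sigma=\mathrm{Var}(\mathbf X)$, $\mathbf X^*=(1,\mathbf X^\top)^\top$, $\mathbf Z_k=(\tilde Y_k,\mathbf X)$ and $\boldsymbol\theta=(\alpha,\boldsymbol\beta^\top)^\top$. The coordinates of $\boldsymbol\theta$ are numbered $0,\dots,p$, and $\mathbf e_0$ is the unit vector for the intercept.

The logistic loss $\ell(u)=\log(1+e^{-u})$ has an even, positive second derivative, and its first three derivatives are bounded by one in absolute value. Put

$$
m_{\boldsymbol\theta}(\mathbf Z_k)=\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta+C\ell(\tilde Y_k\boldsymbol\theta^\top\mathbf X^*),\qquad
\Lambda_k(\boldsymbol\theta)=E\,m_{\boldsymbol\theta}(\mathbf Z_k).
$$

Let $\boldsymbol\theta_{0,k}$ minimize $\Lambda_k$, and let $\mathbf H_k=E\,m''_{\boldsymbol\theta_{0,k}}(\mathbf Z_k)$, where primes on $m$ denote derivatives in $\boldsymbol\theta$.

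A parameter matrix $\boldsymbol\Omega=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_h)$ has an intercept row $\boldsymbol\omega_0$ and slope rows $\boldsymbol\omega_1,\dots,\boldsymbol\omega_p$. We order the predictors so that the nonzero slope rows of $\boldsymbol\Omega_0=(\boldsymbol\theta_{0,1},\dots,\boldsymbol\theta_{0,h})$ are exactly rows $1,\dots,q$. Under the standing assumptions of [2], these rows correspond to the relevant predictors $\mathbf X_+$ (Appendix A.1). The subscript $+$ selects coordinates $0,\dots,q$ of a parameter or score, and the corresponding principal block of a Hessian. The subscript $-$ selects the remaining coordinates.

### 2.2. Sample Estimation

The sample criterion is

$$
\hat\Lambda_k(\boldsymbol\theta)=\boldsymbol\beta^\top\mathbf S\boldsymbol\beta+\frac Cn\sum_{i=1}^n\ell\big(\tilde y_{ik}\{\alpha+\boldsymbol\beta^\top(\mathbf x_i-\boldsymbol\mu)\}\big).\tag{1}
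$$

We treat two versions together.

- *Known moments:* $(\boldsymbol\mu,\mathbf S)=(\mathbf 0,\boldsymbol\Sigma)$. Then (1) is the sample average of $m_{\boldsymbol\theta}$, which is the criterion described by the variance formula of [2].
- *Estimated moments:* $(\boldsymbol\mu,\mathbf S)=(\bar{\mathbf x},\widehat{\boldsymbol\Sigma})$, the sample mean and covariance. This is the criterion that [2] minimizes.

The *oracle estimator* $\widetilde{\boldsymbol\Omega}=(\tilde{\boldsymbol\theta}_1,\dots,\tilde{\boldsymbol\theta}_h)$ minimizes $L(\boldsymbol\Omega)=\sum_k\hat\Lambda_k(\boldsymbol\theta_k)$ subject to $\boldsymbol\Omega_-=\mathbf 0$.

### 2.3. Large Sample Properties

With known moments, define the score $\boldsymbol\psi_k=m'_{\boldsymbol\theta_{0,k}}(\mathbf Z_k)$. With estimated moments, define

$$
\boldsymbol\psi_k=m'_{\boldsymbol\theta_{0,k}}(\mathbf Z_k)
+2\begin{pmatrix}0\\(\mathbf X\mathbf X^\top-\boldsymbol\Sigma)\boldsymbol\beta_{0,k}\end{pmatrix}
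-(\boldsymbol\beta_{0,k}^\top\mathbf X)\,\mathbf H_k\mathbf e_0.\tag{2}
$$

The two extra terms come from $\widehat{\boldsymbol\Sigma}$ and $\bar{\mathbf x}$, respectively. In either case put $\mathbf A_{k+}=E(\boldsymbol\psi_{k+}\boldsymbol\psi_{k+}^\top)$. Both $\mathbf A_{k+}$ and $\mathbf H_{k+}$ depend only on the law of $(\tilde Y_k,\mathbf X_+)$.

**Lemma 1.** *Under the conditions in Appendix A.1, the oracle estimator exists with probability tending to one. For each $k$,*

$$
\sqrt n(\tilde{\boldsymbol\theta}_{k+}-\boldsymbol\theta_{0,k+})\xrightarrow{d}N(\mathbf 0,\mathbf H_{k+}^{-1}\mathbf A_{k+}\mathbf H_{k+}^{-1})
\quad\text{and}\quad
\nabla\hat\Lambda_k(\tilde{\boldsymbol\theta}_k)=O_p(n^{-1/2}).
$$

## 3. Penalized PLR for Sparse SDR

### 3.1. Oracle Property

The penalized PLR criterion is

$$
Q(\boldsymbol\Omega)=L(\boldsymbol\Omega)+\sum_{j=1}^pp_\lambda(\|\boldsymbol\omega_j\|_\infty).
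$$

Here $p_\lambda$ is the SCAD penalty [3] with a fixed $a>2$, given by $p_\lambda(0)=0$ and

$$
p'_\lambda(s)=\min\left\{\lambda,\frac{(a\lambda-s)_+}{a-1}\right\},\qquad s\ge0.
$$

**Theorem 1** (Oracle property). *Assume the conditions in Appendix A.1, and let $\lambda=\lambda_n$ satisfy $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. With either known or estimated moments, the following hold.*

*(a) With probability tending to one, $Q$ has exactly one local minimizer $\widehat{\boldsymbol\Omega}$. It is the global minimizer and equals $\widetilde{\boldsymbol\Omega}$. In particular, $\widehat{\boldsymbol\Omega}_-=\mathbf 0$.*

*(b) For $k=1,\dots,h$,*

$$
\sqrt n(\hat{\boldsymbol\theta}_{k+}-\boldsymbol\theta_{0,k+})\xrightarrow{d}N(\mathbf 0,\mathbf H_{k+}^{-1}\mathbf A_{k+}\mathbf H_{k+}^{-1}).
$$

In [2] the estimator is defined as a global minimizer, while the proof concerns a $\sqrt n$-consistent local one. Theorem 1 covers both readings, and consistency is part of its conclusion.

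### 3.2. Monotonicity Along Rays

The penalty enters the proof only through the next lemma, which is deterministic. Let $\mathbf g_j$ denote row $j$ of $\nabla L(\widetilde{\boldsymbol\Omega})$. By the definition of the oracle estimator, $\mathbf g_0=\dots=\mathbf g_q=\mathbf 0$.

**Lemma 2.** *Suppose that $\widetilde{\boldsymbol\Omega}$ exists, that the smallest eigenvalue $\kappa$ of $\mathbf S$ is positive, and that*

$$
\|\mathbf g_j\|_1\le\min(1,\kappa)\lambda\quad(j>q),\qquad
\|\tilde{\boldsymbol\omega}_j\|_\infty\ge(a+1/\kappa)\lambda\quad(1\le j\le q).\tag{3}
$$

*Then, for every $\boldsymbol\Delta\ne\mathbf 0$, the function $t\mapsto Q(\widetilde{\boldsymbol\Omega}+t\boldsymbol\Delta)$ is strictly increasing on $[0,\infty)$.*

The reason is as follows. An irrelevant row that leaves zero first meets the full slope $\lambda$ of the penalty, and by the time that slope fades, the quadratic term has taken over. A relevant row must travel at least $\lambda/\kappa$ before its penalty can fall, and by then the quadratic term rises at least as fast as the penalty can drop.

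### 3.3. Comparison with the Original Statement

With known moments, Theorem 1(b) gives exactly the variance stated in [2]. With estimated moments, [2] retains only the first term of (2). The other terms cannot be dropped.

The statement in [2] also lists the condition $\liminf_n\liminf_{s\to0+}p'_{\lambda_n}(s)/\lambda_n>0$, which SCAD satisfies automatically. The proof there is for SCAD, and this condition alone would not suffice for an arbitrary penalty. One example settles both points.

**Proposition 1.** *Let $\mathbf X\sim N(\mathbf 0,\mathbf I_2)$ and $Y=X_1$, and let one cutoff be $r_k=0$. The conditions in Appendix A.1 hold with $q=1$. With estimated moments and any $C>0$:*

*(a) The asymptotic variance of the estimated slope of $X_1$ at cutoff $r_k$ is strictly larger than the value stated in [2].*

*(b) If SCAD is replaced by $\lambda_n\min(s,e^{-n})$, which satisfies the condition above, then with probability tending to one $Q$ has a $\sqrt n$-consistent local minimizer with $\boldsymbol\Omega_-\ne\mathbf 0$.*

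Proposition 1 is not used in the proof of Theorem 1.

## 4. Discussion

The oracle property of penalized PLR follows from the asymptotics of the unpenalized fit and one inequality along rays. The inequality does not require $Q$ to be convex, so the SCAD constant $a$ need not be large relative to $1/\kappa$. It holds simultaneously for all $\lambda$ satisfying (3), so Theorem 1 also applies to a data-dependent $\lambda_n$ that meets the two rate conditions in probability.

The proof uses only that $p'_\lambda$ is continuous and satisfies (A.3) below. These properties also hold for the minimax concave penalty, $p'_\lambda(s)=(\lambda-s/a)_+$ with $a>1$, so Theorem 1 covers that penalty as well.

As in [2], $p$ and $h$ are fixed. Lemma 2 holds in any dimension, but it requires $\mathbf S$ to be nonsingular. The case $p\ge n$ with estimated moments would need a different argument.

## Appendix A. Appendix

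### A.1. Regularity Conditions

We use the following parts of the conditions in [2].

- (A) $\boldsymbol\Sigma$ is nonsingular.
- (B) The observations are independent and identically distributed, and $E\,m'_{\boldsymbol\theta}(\mathbf Z_k)=\mathbf 0$ has a unique solution $\boldsymbol\theta_{0,k}$ for each $k$.
- (C) Each $\mathbf H_k$ is nonsingular, and hence positive definite by convexity.
- (D) $E\|\mathbf X\|^4<\infty$.

The linearity and coverage conditions of [2] serve only to identify the nonzero slope rows of $\boldsymbol\Omega_0$ with the relevant predictors. We recall the argument, whose first step is from [1, 2].

Let $\mathbf B$ be a basis of $\mathcal S_{Y|\mathbf X}$ and put $\mathbf P=\mathbf B(\mathbf B^\top\boldsymbol\Sigma\mathbf B)^{-1}\mathbf B^\top\boldsymbol\Sigma$. If $E(\mathbf X\mid\mathbf B^\top\mathbf X)$ is linear, then $E(\boldsymbol\beta^\top\mathbf X\mid Y,\mathbf B^\top\mathbf X)=(\mathbf P\boldsymbol\beta)^\top\mathbf X$. Jensen's inequality gives $\Lambda_k(\alpha,\mathbf P\boldsymbol\beta)\le\Lambda_k(\alpha,\boldsymbol\beta)$, so $\boldsymbol\beta_{0,k}\in\mathcal S_{Y|\mathbf X}$ by uniqueness. Coverage states that these vectors span $\mathcal S_{Y|\mathbf X}$. Hence $Y\perp\mathbf X\mid(X_j)_{j\in J}$ holds exactly when $J$ contains the indices of all nonzero slope rows of $\boldsymbol\Omega_0$.

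### A.2. Proof of Lemma 1

This is the usual argument for convex criteria (compare [10]), keeping track of $\boldsymbol\mu$ and $\mathbf S$. We omit the index $k$. Let $F$ be criterion (1) with $\boldsymbol\mu$ replaced by $\mathbf 0$, so that

$$
\hat\Lambda(\alpha,\boldsymbol\beta)=F(\alpha-\boldsymbol\beta^\top\boldsymbol\mu,\boldsymbol\beta).
$$

Let $\mathbf s$ be $m'_{\boldsymbol\theta_0}(\mathbf Z)$ with known moments, and the sum of the first two terms of (2) with estimated moments. Both $\mathbf s$ and $\boldsymbol\psi$ have mean zero and finite variance by (B) and (D). Bars denote sample averages. Since $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top+O_p(n^{-1})$,

$$
\nabla F(\boldsymbol\theta_0)=\bar{\mathbf s}+O_p(n^{-1})=O_p(n^{-1/2}).\tag{A.1}
$$

The law of large numbers gives $\nabla^2F(\boldsymbol\theta_0)\xrightarrow{p}\mathbf H$. Also, $\nabla^2F$ is Lipschitz with constant $Cn^{-1}\sum_i\|\mathbf x_i^*\|^3=O_p(1)$. Thus $\nabla^2F=\mathbf H+o_p(1)$ uniformly on the ball $\|\boldsymbol\theta-\boldsymbol\theta_0\|\le n^{-1/4}$. Uniformly on its boundary,

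$$
F(\boldsymbol\theta)-F(\boldsymbol\theta_0)\ge n^{-1/2}\{\nu/2+o_p(1)\},
$$

where $\nu>0$ is the smallest eigenvalue of $\mathbf H$. So, with probability tending to one, the convex function $F$ attains its minimum over $\{\boldsymbol\theta_-=\mathbf 0\}$ at a point $\check{\boldsymbol\theta}$ inside the ball. There,

$$
\nabla F(\check{\boldsymbol\theta})=\nabla F(\boldsymbol\theta_0)+\{\mathbf H+o_p(1)\}(\check{\boldsymbol\theta}-\boldsymbol\theta_0).\tag{A.2}
$$

The $+$ block of the left side vanishes, and $\check{\boldsymbol\theta}_-=\boldsymbol\theta_{0,-}=\mathbf 0$. By (A.1),

$$
\check{\boldsymbol\theta}_+-\boldsymbol\theta_{0,+}=-\mathbf H_+^{-1}\bar{\mathbf s}_++o_p(n^{-1/2}).
$$

Substituting this in (A.2) gives $\nabla F(\check{\boldsymbol\theta})=O_p(n^{-1/2})$.

It remains to undo the shift of the intercept. We have $\tilde{\boldsymbol\theta}=\check{\boldsymbol\theta}+(\check{\boldsymbol\beta}^\top\boldsymbol\mu)\mathbf e_0$, and $\nabla\hat\Lambda(\tilde{\boldsymbol\theta})=\nabla F(\check{\boldsymbol\theta})$ because $\partial_\alpha F(\check{\boldsymbol\theta})=0$. Since $\check{\boldsymbol\beta}^\top\boldsymbol\mu=\boldsymbol\beta_0^\top\boldsymbol\mu+O_p(n^{-1})$, in both cases

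$$
\tilde{\boldsymbol\theta}_+-\boldsymbol\theta_{0,+}=-\mathbf H_+^{-1}\bar{\boldsymbol\psi}_++o_p(n^{-1/2}).
$$

The central limit theorem finishes the proof. □

### A.3. Proof of Lemma 2

The SCAD derivative satisfies, for $s\ge0$,

$$
0\le p'_\lambda(s)\le\lambda\,I(s<a\lambda),\qquad
\kappa s+p'_\lambda(s)\ge\min(1,\kappa)\lambda.\tag{A.3}
$$

For the second inequality, use $p'_\lambda(s)=\lambda$ if $s\le\lambda$, and $\kappa s>\kappa\lambda$ otherwise.

Let $\boldsymbol\delta_j$ be row $j$ of $\boldsymbol\Delta$. For $1\le j\le p$, put $d_j=\|\boldsymbol\delta_j\|_\infty$ and $\xi_j(t)=\|\tilde{\boldsymbol\omega}_j+t\boldsymbol\delta_j\|_\infty$. Each $\xi_j$ is continuous and piecewise linear, with finitely many pieces and slopes in $[-d_j,d_j]$.

Let $f(t)=L(\widetilde{\boldsymbol\Omega}+t\boldsymbol\Delta)$. The quadratic terms of $L$ contribute at least $2\kappa\sum_jd_j^2$ to $f''$. The logistic terms contribute a nonnegative amount, which is positive if only the intercepts move. Hence $f''>\kappa\sum_jd_j^2$ everywhere. Also $f'(0)\ge-\sum_j\|\mathbf g_j\|_1d_j$. Therefore, for all but finitely many $t>0$,

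$$
\frac{d}{dt}Q(\widetilde{\boldsymbol\Omega}+t\boldsymbol\Delta)>
\sum_{j=1}^p\Big[d_j\big(\kappa td_j-\|\mathbf g_j\|_1\big)+p'_\lambda(\xi_j)\,\xi'_j\Big].
$$

Every summand is nonnegative.

- If $j>q$, then $\xi_j=td_j$. The summand is $d_j\{\kappa\xi_j+p'_\lambda(\xi_j)-\|\mathbf g_j\|_1\}$, which is nonnegative by (A.3) and (3).
- If $j\le q$, then $\mathbf g_j=\mathbf 0$, and the summand is at least $d_j\{\kappa td_j-p'_\lambda(\xi_j)\}$. If $\xi_j\ge a\lambda$, then $p'_\lambda(\xi_j)=0$. Otherwise (3) gives $td_j\ge\xi_j(0)-\xi_j(t)>\lambda/\kappa$, so $\kappa td_j>\lambda\ge p'_\lambda(\xi_j)$.

A continuous function whose derivative is positive outside a finite set is strictly increasing. □

### A.4. Proof of Theorem 1

By (A), $\kappa$ converges in probability to a positive constant. By Lemma 1, $\|\mathbf g_j\|_1=O_p(n^{-1/2})=o_p(\lambda_n)$. For $1\le j\le q$, Lemma 1 also shows that $\|\tilde{\boldsymbol\omega}_j\|_\infty$ converges in probability to a positive constant, while $\lambda_n\to0$. So the hypotheses of Lemma 2 hold with probability tending to one.

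On that event, $Q$ decreases strictly along the segment from any other point to $\widetilde{\boldsymbol\Omega}$. Thus $\widetilde{\boldsymbol\Omega}$ is the global minimizer, and no other point is a local minimizer. This proves (a), and (b) follows from Lemma 1. □

### A.5. Proof of Proposition 1

At every cutoff both labels have positive probability. The population criterion is therefore coercive with positive definite Hessian, and (A)–(D) hold. The symmetry $X_2\mapsto-X_2$ makes every population slope of $X_2$ zero.

At cutoff zero, $\tilde Y=\operatorname{sign}X_1$, and the symmetry $\mathbf X\mapsto-\mathbf X$ gives $\boldsymbol\theta_0=(0,b,0)^\top$. The first-order condition is

$$
2b=E\,w(X_1),\qquad w(x)=\frac{C|x|}{1+e^{b|x|}}.
$$

Hence $b>0$ and $q=1$. Since $\ell''$ is even, $\mathbf H$ is diagonal.

(a) Coordinate 1 of $m'_{\boldsymbol\theta_0}$ is $u=2b-w(X_1)$, and coordinate 1 of $\boldsymbol\psi$ is $v=u+2b(X_1^2-1)$. The stated and actual asymptotic variances are $Eu^2/H_{11}^2$ and $Ev^2/H_{11}^2$, respectively. Gaussian integration by parts gives

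$$
E\{(X_1^2-1)w(X_1)\}=E\{X_1w'(X_1)\}=2b-Cb\,E\{X_1^2\ell''(bX_1)\}.
$$

Consequently,

$$
Ev^2-Eu^2=8b^2-4b\,E\{(X_1^2-1)w(X_1)\}=4Cb^2E\{X_1^2\ell''(bX_1)\}>0.
$$

(b) The proof of Lemma 1 uses only $\boldsymbol\theta_{0,-}=\mathbf 0$, so it also applies with $q$ replaced by $p=2$. Thus the unpenalized minimizer of $L$ is $\sqrt n$-consistent. At cutoff zero, coordinate 2 of $\boldsymbol\psi$ is

$$
X_2\{2bX_1+C\tilde Y\ell'(b|X_1|)\},
$$

which has positive variance. The estimated slope of $X_2$, multiplied by $\sqrt n$, therefore has a nondegenerate normal limit.

With probability tending to one, both slope rows of the unpenalized minimizer then have maximum norm greater than $e^{-n}$. The penalty is constant near such a point, so the point is a local minimizer of $Q$, and its irrelevant row is nonzero. □
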